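\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{physics}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\Ent}{\mathsf{H}}
\allowdisplaybreaks

\begin{document}
\title{Winning Rates of Repeated $(n,k)$ Coset Monogamy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well two players can do when $t$ copies of the $(n,k)$ Coset Monogamy Game, with independent subspaces, are played at once. For all $0<k<n$, we prove that the optimal winning probability per copy tends, as $t\to\infty$, to $\Theta(2^{-k(n-k)/n})$, with absolute constants. The amortized winning rate at subspace rate $R=k/n\in(0,1)$ is therefore exactly $2^{-R(1-R)}$, whereas unentangled strategies achieve only $2^{-\min\{R,1-R\}}$. We also find the exact rate for each fixed $t$. Entanglement improves it precisely when $(t+1)\min\{R,1-R\}>1$, and at $R=1/2$ winning two copies has the same exponent as winning one. The upper bounds come from maximal inequalities for sums of positive semidefinite matrices over the cosets of a random subspace, which we prove using trellises of linear codes.
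\end{abstract}

\section{Introduction}
A common way to strengthen a quantum cryptographic scheme is to run several independent instances, so that an adversary has to break all of them. For the monogamy game built on BB84 states this works perfectly: the probability of winning $t$ copies is the $t$-th power of the probability of winning one \cite{TFKW}. For classical two-prover games it can fail. Fortnow \cite{Fortnow} and Feige \cite{Feige} gave games in which two copies are as easy as one, because the players can make their mistakes coincide.

We study this issue for coset states. In the $(n,k)$ Coset Monogamy Game of \cite{SS}, Alice encodes $n-k$ bits meant for Bob and $k$ bits meant for Charlie into $n$ qubits, in a basis given by a random $k$-dimensional subspace of $\F_2^n$. The players divide the state before they learn the subspace, and each must then recover his own bits. With $R=k/n$ and $R^*=\min\{R,1-R\}$, they win with probability $2^{-nR^*}$ if one of them takes the whole state and the other guesses.

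The balanced game $R=\frac12$ was introduced in \cite{CLLZ}, and its winning probability was shown to decay exponentially in \cite{CV}. Schleppy and Soljanin \cite{SS} proved the bound $O(2^{-nR^*/2})$ and solved the game for unentangled strategies. Beigi and Tomamichel \cite{BT} improved the prefactor at $R=\frac12$. These bounds use the pairwise overlaps of \cite{TFKW}, whose limitations are examined in \cite{PRV}. In \cite{SSS}, players who each receive half of the qubits were shown to gain by correlating their guesses. As for repetition, a related coset game is repeated in \cite{CHV}, where the winning probability is proved to be negligible, and \cite{NF} shows that two copies of a qubit cloning game are slightly easier than independent play would suggest. To our knowledge, the winning rate of the repeated $(n,k)$ game has not been considered. Independent play, and the argument of \cite{SS} applied to direct sums of subspaces, place its exponent per qubit between $R^*/2$ and $R^*$.

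In the present work we show that for many copies the exponent is $R(1-R)$. More precisely, for $0<k<n$ the optimal probability $p^{(t)}_{k,n}$ of winning $t$ independent copies satisfies
\begin{equation*}
2^{-k(n-k)/n}\le\lim_{t\to\infty}\bigl(p^{(t)}_{k,n}\bigr)^{1/t}\le 2^{12}\cdot 2^{-k(n-k)/n}.
\end{equation*}
Thus the exponent of \cite{SS} is exact for the repeated game at $R=\frac12$, and at no other $R\in(0,1)$. We also determine the exponent for any fixed number of games, which may have different sizes. It is the value of a partition problem, and it is attained by giving each coset state, intact, to one of the players.

Section~\ref{sec:prelim} fixes notation and proves four lemmas, of which Lemma~\ref{lem:max} may be useful elsewhere. Section~\ref{sec:def} defines the repeated game and gives the strategy. Section~\ref{sec:amort} treats many copies, Section~\ref{sec:fixed} a fixed number of copies, and Section~\ref{sec:unent} unentangled strategies.

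\section{Preliminaries and Notation}\label{sec:prelim}
Hilbert spaces are finite-dimensional and logarithms are binary. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_s$ for the Schatten $s$-norm. A scalar in an operator inequality stands for that multiple of $\Id$. The set $\Gr_2(n,k)$ of $k$-dimensional subspaces of $\F_2^n$ has $\binom nk_2$ elements.

We work with $t$ blocks, indexed by $[t]=\{1,\dots,t\}$, with parameters $0<k_i<n_i$ and $m_i=n_i-k_i$. For $I\subseteq[t]$, put $k(I)=\sum_{i\in I}k_i$, define $m(I)$ and $n(I)$ likewise, and let $N=n([t])$. Let $U=\bigoplus_i\F_2^{n_i}$, and let $U_I\subseteq U$ be the sum of the blocks in $I$. Throughout, $W=\bigoplus_iW_i$, where the $W_i\in\Gr_2(n_i,k_i)$ are independent and uniform. We drop the index $i$ from the parameters when all blocks are alike.

Let $\CS(W)$ be a set of coset representatives of $W$. The coset states
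\begin{equation*}
\ket{W_{x,z}}=|W|^{-1/2}\sum_{u\in W}(-1)^{z\cdot u}\ket{x+u},
\end{equation*}
with $x\in\CS(W)$ and $z\in\CS(W^\perp)$, form an orthonormal basis, and each is a tensor product of coset states of the $W_i$. Let $\ket{\hat v}=H^{\otimes N}\ket v$ be the Hadamard basis. For $F\subseteq U$, put $\Pi_F=\sum_{u\in F}\dyad{u}$ and $\hat\Pi_F=\sum_{v\in F}\dyad{\hat v}$. Then
\begin{equation}\label{eq:marg}
\begin{aligned}
\textstyle\sum_z\dyad{W_{x,z}}&=\Pi_{x+W},\\
\textstyle\sum_x\dyad{W_{x,z}}&=\hat\Pi_{z+W^\perp}.
\end{aligned}
\end{equation}

We often use that $X\mapsto X^\alpha$ is operator monotone and operator concave on $X\ge0$ for $0<\alpha\le1$ \cite{Bhatia}. We also need the Araki--Lieb--Thirring inequality \cite{Araki} and its limiting form under the Lie product formula. For $r\ge1$ and $X,Y\ge0$ (positive definite in the second line),
\begin{align}
\Tr\,(Y^{1/2}XY^{1/2})^r&\le\Tr X^rY^r,\label{eq:ALT}\\
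\Tr 2^{\log Y+r\log X}&\le\Tr\,(Y^{1/2r}XY^{1/2r})^r.\label{eq:GT}
\end{align}

For a family of operators $(h_u)_{u\in U}$ and $F\subseteq U$, write $h(F)=\sum_{u\in F}h_u$. Given positive numbers $L=(L_1,\dots,L_t)$, we call $h$ \emph{$L$-bounded} if every $h_u\ge0$ and
\begin{equation*}
h(x+U_I)\le\prod_{i\in I}L_i\quad\text{for all }x\in U,\ I\subseteq[t].
\end{equation*}
For one block, this says that $0\le h_u\le1$ and $h(U)\le L$.

The first lemma bounds a sum of products of noncommuting operators whose indices obey linear constraints. We organize the sum along the minimal trellis of a code \cite{KS}.

\begin{lemma}\label{lem:trellis}
Let $h$ be $L$-bounded and let $\mcC_1,\dots,\mcC_t\subseteq\F_2^q$ be linear codes. Let $\Gamma$ be the set of $(u_1,\dots,u_q)\in U^q$ such that, for each $i$, the $n_i\times q$ matrix formed by the $i$-th blocks of $u_1,\dots,u_q$ has all its rows in $\mcC_i$. Then
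\begin{equation*}
\Bigl\|\sum_{(u_1,\dots,u_q)\in\Gamma}h_{u_1}\cdots h_{u_q}\Bigr\|\le\prod_{i=1}^tL_i^{\dim\mcC_i}.
\end{equation*}
\end{lemma}

\begin{proof}
Say that a nonzero $b\in\F_2^q$ starts at its first nonzero position $\alpha_b$ and ends at its last one, $\beta_b$. Choose a basis of each $\mcC_i$ that minimizes $\sum_b(\beta_b-\alpha_b)$. No two of its vectors start at the same position, or end at the same position, since adding the shorter to the longer would decrease the sum. Attach a variable $w_b\in\F_2^{n_i}$ to each basis vector $b$ of $\mcC_i$. These variables parametrize $\Gamma$ bijectively, the $i$-th block of $u_j$ being $\sum_bb_jw_b$.

Let $\Sigma_j$ be the set of assignments to the variables, from all blocks, with $\alpha_b\le j<\beta_b$. Both $\Sigma_0$ and $\Sigma_q$ are singletons. Define a block matrix $\Theta_j$ indexed by $\Sigma_{j-1}\times\Sigma_j$ as follows. Its $(\sigma,\sigma')$ entry is the sum of $h_{u_j}$ over all assignments to the variables with $\alpha_b\le j\le\beta_b$ that extend both $\sigma$ and $\sigma'$. The operator in the lemma is $\Theta_1\cdots\Theta_q$.

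Let $I_j$ (respectively $J_j$) be the set of blocks having a basis vector that starts (respectively ends) at $j$. A row sum of $\Theta_j$ runs over the variables that start at $j$. There is one such variable for each block of $I_j$, and it has $b_j=1$, so $u_j$ runs once through a coset of $U_{I_j}$. Every row sum is therefore at most $\prod_{i\in I_j}L_i$. Likewise, every column sum is at most $\prod_{i\in J_j}L_i$. The entries are positive semidefinite, so for unit block vectors $\xi,\eta$ the Cauchy--Schwarz inequality gives
\begin{align*}
|\langle\xi,\Theta_j\eta\rangle|
&\le\sum_{\sigma,\sigma'}\|\Theta_j(\sigma,\sigma')^{\frac12}\xi_\sigma\|\,\|\Theta_j(\sigma,\sigma')^{\frac12}\eta_{\sigma'}\|\\
&\le\prod_{i\in I_j}L_i^{1/2}\prod_{i\in J_j}L_i^{1/2}.
\end{align*}
Each $i$ lies in exactly $\dim\mcC_i$ of the sets $I_j$, and in as many of the sets $J_j$. Multiplying over $j$ finishes the proof.
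\end{proof}

It is convenient to sample $W$ in two steps. Choose independent uniform matrices $\Lambda_i\in\F_2^{m_i\times n_i}$, and then a uniform $k_i$-dimensional subspace $W_i$ of $\ker\Lambda_i$. By symmetry, $W_i$ is uniform in $\Gr_2(n_i,k_i)$. Put $\Lambda=\bigoplus_i\Lambda_i$. Scalar, single-block moment bounds of the following kind appear in \cite{PB}; see also \cite{DD}.

\begin{lemma}\label{lem:hash}
Let $h$ be $L$-bounded, let $q\ge1$ be an integer, and put $D=\bigl(\sum_yh(\Lambda^{-1}y)^q\bigr)^{1/q}$. Then $h(x+W)\le D$ for all $x$, and $\E D^q\le\prod_i\mu_i$ for numbers $\mu_i$ satisfying
\begin{equation*}
\mu_i\le\begin{cases}2L_i&\text{if }L_i\le2^{m_i-q},\\
2^{m_i+1}(L_i2^{-m_i})^q&\text{if }L_i\ge2^{m_i+q}.\end{cases}
\end{equation*}
\end{lemma}

\begin{proof}
Each coset of $W$ lies in a fiber of $\Lambda$, so the first claim follows from operator monotonicity. Next,
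\begin{equation*}
\E D^q=\sum_{u_1,\dots,u_q}\mathbb P[\Lambda u_1=\dots=\Lambda u_q]\,h_{u_1}\cdots h_{u_q}.
\end{equation*}
The probability is $\prod_i2^{-m_id_i}$, where $d_i$ is the rank of the $i$-th blocks of $u_1-u_q,\dots,u_{q-1}-u_q$. Take independent uniform $Y_i\in\F_2^{m_i\times(q-1)}$ and define the random codes
\begin{equation*}
\mcC_i=\{c\in\F_2^q:(c_1-c_q,\dots,c_{q-1}-c_q)\in\ker Y_i\}.
\end{equation*}
As row rank equals column rank, $\prod_i2^{-m_id_i}$ is also the probability that $(u_1,\dots,u_q)$ lies in the corresponding set $\Gamma$. Lemma~\ref{lem:trellis} now gives $\E D^q\le\prod_i\mu_i$ with $\mu_i=\E L_i^{1+\dim\ker Y_i}$. By a union bound over the possible kernels,
\begin{equation*}
\mu_i\le L_i\sum_{j=0}^{q-1}\binom{q-1}{j}_2(L_i2^{-m_i})^j.
\end{equation*}
Since $\binom{q-1}j_2\le2^{(q-1)\min\{j,q-1-j\}}$, the sum is at most twice its first term in the first case, and at most twice its last term in the second.
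\end{proof}

The next lemma is a matrix-valued relative of the $k$-plane maximal estimates discussed in \cite[Conjecture 4.13]{EOT}. We treat only $\F_2$, but the constant depends on nothing except the rate $k/n$.

\begin{lemma}\label{lem:max}
Let all $t$ blocks have parameters $(n,k)$ and put $s=n/k$. Let $K_s=3$ if $s\le2$ and $K_s=2^{10s}$ otherwise. For any $f_u\ge0$, $u\in U$, there are operators $M_W$ such that $f(x+W)\le M_W$ for all $x$ and
\begin{equation*}
\E\Tr M_W^s\le K_s^{st}\sum_u\Tr f_u^s.
\end{equation*}
\end{lemma}

\begin{proof}
It suffices to treat $t=1$. Indeed, we may apply that case in the first block for each value of the remaining blocks, then apply it in the second block to the resulting majorants for each $W_1$, and so on. By a limiting argument we may assume that all $f_u>0$. Put $g=(\sum_uf_u^s)^{1/s}$ and $\theta=1/s$. Operator monotonicity gives $f_u\le g$, and operator concavity gives
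\begin{equation}\label{eq:mean}
2^{-m}f(U)\le2^k(2^{-n}g^s)^{1/s}=g.
\end{equation}

\emph{Case 1: $s\le2$.} We interpolate, as is done for soft covering in \cite{CG}. Consider the linear map that sends an arbitrary family of matrices $f$ to $\tilde f_{W,x}=f(x+W)-2^{-m}f(U)$, $x\in\CS(W)$. Use the norms $(\sum_u\|f_u\|_r^r)^{1/r}$ and $(\E\sum_x\|\tilde f_{W,x}\|_r^r)^{1/r}$. For $r=1$ the map has norm at most $2$. For $r=2$ it has norm at most $1$, because $\epsilon=\frac{2^k-1}{2^n-1}\le2^{-m}$ and
\begin{multline*}
\E\sum_x\|\tilde f_{W,x}\|_2^2\\
=(1-\epsilon)\sum_u\|f_u\|_2^2+(\epsilon-2^{-m})\|f(U)\|_2^2.
\end{multline*}
By the Riesz--Thorin theorem for Schatten norms, it has norm at most $2$ for $r=s$. In view of \eqref{eq:mean}, we can take $M_W=g+(\sum_x|\tilde f_{W,x}|^s)^{1/s}$.

\emph{Case 2: $s>2$.} If $k<10s$, take $M_W=2^kg$. Otherwise $k>20$, and $q=\lfloor k/4\rfloor$ satisfies $q\ge k/5\ge s$. Put $\gamma=2^{5s}$, so that $\gamma^q\ge2^{m+1}$, and for real $\ell$ put
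\begin{equation*}
\kappa(\ell)=\gamma\,2^{-\theta\min\{|\ell|,|n-\ell|\}/3}.
\end{equation*}
We claim that each $2^\ell$-bounded family $h$ has a majorant $D$, depending on $\Lambda$, with $h(x+W)\le D$ for all $x$ and
\begin{equation}\label{eq:atom}
\E D^s\le\bigl(2^{\theta\ell}\kappa(\ell)\bigr)^s.
\end{equation}
For $\ell\le0$ take $D=2^\ell$, and for $\ell\ge n$ take $D=2^k$. For $0<\ell<n$ take $D$ from Lemma~\ref{lem:hash}. By operator concavity, it suffices to show $\|\E D^q\|^{1/q}\le2^{\theta\ell}\kappa(\ell)$. There are three ranges.
\begin{itemize}
\item If $\ell\le m-q$, the left side is at most $\gamma$.
\item If $|\ell-m|\le q$, then $h$ is also $2^{m+q}$-bounded, so the left side is at most $\gamma2^q$. Here $\ell\ge m-k/4\ge3n/8$, and hence $q\le\frac23\theta\ell$.
\item If $\ell\ge m+q$, the left side is at most $\gamma2^{\ell-m}$, and $\ell-m=\theta\ell-(1-\theta)(n-\ell)$.
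\end{itemize}
As $\theta<\frac12$, the claim holds in each range.

We now decompose $f$ into bounded families by a standard device of interpolation theory \cite{BL}. Let $a_u(\zeta)=f_u^{s\zeta/2}g^{-s\zeta/2}$, an entire function that is bounded on vertical strips. It is unitary when $\operatorname{Re}\zeta=0$, and $\sum_ua_u^\dagger a_u=\Id$ when $\operatorname{Re}\zeta=1$. Define
\begin{equation*}
b_u(\ell)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\alpha}e^{(\zeta-\theta)^2}\,2^{\ell\zeta/2}a_u(\zeta)\,d\zeta,
\end{equation*}
which does not depend on $\alpha$. For $\alpha\in[0,1]$, the factor $|e^{(\zeta-\theta)^2}|/2\pi$ has integral at most $e/(2\sqrt\pi)<1$ along the line. Taking $\alpha=0$ gives $\|b_u(\ell)\|\le1$. Taking $\alpha=1$ shows that the column $(b_u(\ell))_u$ has norm at most $2^{\ell/2}$. So $h_u^\ell=b_u(\ell)^\dagger b_u(\ell)$ is a $2^\ell$-bounded family. Let $D_\ell$ be its majorant from the claim. Taking $\alpha=\theta$, Fourier inversion gives
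\begin{equation*}
f_u^{1/2}g^{-1/2}=\int_{\mathbb R}2^{-\theta\ell/2}b_u(\ell)\,d\nu,\qquad d\nu=\tfrac{\ln2}2\,d\ell.
\end{equation*}
Let $c=\int\kappa^{1/2}d\nu$, which is at most $12s\sqrt\gamma$. By the Cauchy--Schwarz inequality,
\begin{equation*}
g^{-1/2}f_ug^{-1/2}\le c\int\kappa(\ell)^{-1/2}\,2^{-\theta\ell}h_u^\ell\,d\nu.
\end{equation*}
Summing over a coset shows that every $f(x+W)$ is at most
\begin{equation*}
M=c\int\kappa(\ell)^{-1/2}\,2^{-\theta\ell}g^{1/2}D_\ell\,g^{1/2}\,d\nu.
\end{equation*}
By \eqref{eq:ALT} and \eqref{eq:atom}, $(\E\|g^{1/2}D_\ell g^{1/2}\|_s^s)^{1/s}\le2^{\theta\ell}\kappa(\ell)\|g\|_s$. The triangle inequality then gives $(\E\|M\|_s^s)^{1/s}\le c^2\|g\|_s$, and $c^2\le144s^22^{5s}\le2^{10s}$. By convexity of $\|\cdot\|_s^s$, we can take $M_W=\E[M\mid W]$.
\end{proof}

The last lemma combines a bound on Bob with a bound on Charlie. Its first step is the overlap argument of \cite{TFKW}.

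\begin{lemma}\label{lem:two}
Let $\{G_\alpha\}$ and $\{G'_\beta\}$ be POVMs, and let $A_\alpha,A'_\beta\ge0$ satisfy $\|A_\alpha^{1/2}(A'_\beta)^{1/2}\|\le\delta$ for all $\alpha,\beta$. If $\Omega\ge0$ satisfies
\begin{align*}
\Omega&\le\delta+\textstyle\sum_\alpha A_\alpha\otimes G_\alpha\otimes\Id,\\
\Omega&\le\delta+\textstyle\sum_\beta A'_\beta\otimes\Id\otimes G'_\beta,
\end{align*}
then $\|\Omega\|\le8\delta$.
\end{lemma}

\begin{proof}
By Naimark's theorem, $G_\alpha=V^\dagger E_\alpha V$ and $G'_\beta=V'^\dagger E'_\beta V'$ for isometries $V,V'$ and projective measurements $E,E'$. The two sums equal $Y^\dagger Y$ and $Y'^\dagger Y'$, where
\begin{align*}
Y&=\textstyle\sum_\alpha A_\alpha^{1/2}\otimes E_\alpha V\otimes\Id,\\
Y'&=\textstyle\sum_\beta(A'_\beta)^{1/2}\otimes\Id\otimes E'_\beta V'.
\end{align*}
The product $YY'^\dagger$ is the block-diagonal operator $\sum_{\alpha,\beta}A_\alpha^{1/2}(A'_\beta)^{1/2}\otimes E_\alpha\otimes E'_\beta$, multiplied by $V'^\dagger$ on the left and by $V$ on the right. Hence $\|YY'^\dagger\|\le\delta$.

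Let $\phi$ be a principal eigenvector of $\Omega$ with $\|\phi\|^2=\|\Omega\|$. Then $\phi\phi^\dagger\le\delta+Y^\dagger Y$, so $\phi$ lies in the image of the unit ball under the row operator $(\sqrt\delta,\,Y^\dagger)$. Thus $\phi=\sqrt\delta\,a+Y^\dagger b$, and similarly $\phi=\sqrt\delta\,a'+Y'^\dagger b'$, where $a,b,a',b'$ have norm at most $1$. It follows that $|\langle\phi-\sqrt\delta a,\phi-\sqrt\delta a'\rangle|\le\delta$. Expanding gives $\|\phi\|^2\le2\sqrt\delta\|\phi\|+2\delta$, so $\|\phi\|^2\le(1+\sqrt3)^2\delta\le8\delta$.
\end{proof}

\section{Game Definition and a Strategy}\label{sec:def}
The product of the $(n_i,k_i)$ Coset Monogamy Games, $i\in[t]$, is played according to Protocol 1.

\medskip
\hrule\smallskip
\noindent\textbf{Protocol 1:} Product of Coset Monogamy Games
\smallskip\hrule\smallskip
\noindent\textbf{Parameters:}
\begin{itemize}
\item A channel $\Phi$ from $(\C^2)^{\otimes N}$ to $\mcH_B\otimes\mcH_C$.
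\item For each $W=\bigoplus_iW_i$, POVMs $\{B^W_x\}_{x\in\CS(W)}$ on $\mcH_B$ and $\{C^W_z\}_{z\in\CS(W^\perp)}$ on $\mcH_C$.
\end{itemize}
\textbf{Game Procedure:}
\begin{itemize}
\item Independently for each $i$, Alice draws a uniform $W_i$ and uniform cosets $x_i+W_i$ and $z_i+W_i^\perp$.
\item The $t$ coset states, whose product is $\ket{W_{x,z}}$, pass through $\Phi$ together. Alice then reveals $W$.
\item Bob measures $B^W$ and Charlie measures $C^W$.
\end{itemize}
\textbf{Win Condition:} Bob obtains $x$ and Charlie obtains $z$.
\smallskip\hrule
\medskip

Let $p_{opt}$ be the supremum of the winning probability $p_{win}$ over the parameters. For $t$ copies of the $(n,k)$ game we denote it by $p^{(t)}_{k,n}$. This sequence is supermultiplicative in $t$, so the \emph{amortized value}
\begin{equation*}
p^{(\infty)}_{k,n}=\lim_{t\to\infty}\bigl(p^{(t)}_{k,n}\bigr)^{1/t}=\sup_t\bigl(p^{(t)}_{k,n}\bigr)^{1/t}
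\end{equation*}
exists. For $R\in(0,1)$ and $k=\lfloor nR\rfloor$, the winning rates per qubit are
\begin{equation*}
\omega_t(R)=\lim_{n}\bigl(p^{(t)}_{k,n}\bigr)^{\frac1{nt}},\qquad\omega_\infty(R)=\lim_n\bigl(p^{(\infty)}_{k,n}\bigr)^{\frac1n}.
\end{equation*}
We will see that these limits exist.

Coset states are real. Hence, as in \cite{CV,SS}, $p_{win}=\Tr\Omega\rho\le\|\Omega\|$, where $\rho$ is the Choi state of $\Phi$ and
\begin{equation*}
\Omega=\E\sum_{x,z}\dyad{W_{x,z}}\otimes B^W_x\otimes C^W_z.
\end{equation*}
For any $u,v\in U$, let $B^W_u$ and $C^W_v$ be the POVM elements of the cosets containing $u$ and $v$. Put $Q_u=\E B^W_u$ and $P_v=\E C^W_v$. Replacing one player's operators by $\Id$ and using \eqref{eq:marg}, we get
\begin{equation}\label{eq:PQ}
\begin{aligned}
\Omega\le Q&:=\textstyle\sum_u\dyad{u}\otimes Q_u\otimes\Id_C,\\
\Omega\le P&:=\textstyle\sum_v\dyad{\hat v}\otimes\Id_B\otimes P_v.
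\end{aligned}
\end{equation}
Our upper bounds use nothing about $\Omega\ge0$ beyond \eqref{eq:PQ}. They will be matched by the following strategy, which adapts the idea of \cite{Fortnow,Feige}. Define
\begin{equation}\label{eq:Delta}
\Delta=\min_{T\subseteq[t]}\max\{k(T),\,m(T^c)\}.
\end{equation}

\begin{theorem}\label{thm:lower}
$p_{opt}\ge2^{-\Delta}$.
\end{theorem}

\begin{proof}
Let $T$ attain the minimum. Send the blocks in $T$ to Bob and the others to Charlie. Once $W$ is revealed, each player learns both labels $(x_i,z_i)$ of every block he holds. Bob now knows the $k(T)$ bits $a=(z_i)_{i\in T}$ that Charlie lacks, and Charlie knows the $m(T^c)$ bits $b=(x_i)_{i\notin T}$ that Bob lacks. The owner of the shorter string pads it to length $\Delta$ with random bits. Each player then answers on the assumption that the two strings are equal. They are independent and uniform, so this is true with probability $2^{-\Delta}$, and then both answers are correct.
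\end{proof}

Independent guesses would cost $k(T)+m(T^c)$ bits, whereas this strategy pays only the larger term. For example, two copies of the $(2k,k)$ game can be won with probability $2^{-k}$.

\section{The Amortized Winning Rate}\label{sec:amort}

\begin{theorem}\label{thm:amort}
For all $0<k<n$,
\begin{equation*}
2^{-k(n-k)/n}\le p^{(\infty)}_{k,n}\le2^{12}\cdot2^{-k(n-k)/n}.
\end{equation*}
In particular, $\omega_\infty(R)=2^{-R(1-R)}$ for every $R\in(0,1)$.
\end{theorem}

\begin{proof}
Take $t=n$ copies and a set $T$ of $m=n-k$ of them. Then $k(T)=m(T^c)=km$, so Theorem~\ref{thm:lower} gives $p^{(n)}_{k,n}\ge2^{-km}$. This is the lower bound.

For the upper bound, fix $t$ and a strategy. After mixing each POVM with an arbitrarily small amount of uniform guessing, we may assume that all $Q_u,P_v>0$. Let $\ket\psi$ be a unit eigenvector of $\Omega$ with eigenvalue $\lambda=\|\Omega\|$. Let $Z$ and $X$ be the outcomes of measuring Alice's part of $\ket\psi$ in the computational and Hadamard bases, respectively. The entropic uncertainty relation \cite{BCCRR} states that the conditional von Neumann entropies satisfy
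\begin{equation}\label{eq:EUR}
\Ent(Z|B)+\Ent(X|C)\ge nt.
\end{equation}
We bound each of them in terms of $\lambda$.

Let $s=n/k$ and $r=n/m$, so that $1/r+1/s=1$. Fix a full-rank state $\sigma$ on $\mcH_B$, put $S_u=\sigma^{1/2r}Q_u\sigma^{1/2r}$, and apply Lemma~\ref{lem:max} to $f_u=S_u^{r-1}$. Note that $f_u^s=S_u^r$. Using $\sum_xB_x^W=\Id$ and then H\"older's inequality,
\begin{align*}
\sum_u\Tr S_u^r&=\E\sum_{x\in\CS(W)}\Tr f(x+W)\,\sigma^{\frac1{2r}}B^W_x\sigma^{\frac1{2r}}\\
&\le\E\Tr M_W\sigma^{1/r}\le\bigl(\E\Tr M_W^s\bigr)^{1/s}\\
&\le K_s^t\Bigl(\sum_u\Tr S_u^r\Bigr)^{1/s}.
\end{align*}
Thus $\sum_u\Tr S_u^r\le K_s^{rt}$, and \eqref{eq:GT} gives
\begin{equation}\label{eq:partition}
\sum_u\Tr2^{\log\sigma+r\log Q_u}\le K_s^{rt}.
\end{equation}

We turn this into an entropy bound by the usual variational argument (see, e.g., \cite{BSW}). The Gibbs principle says that $\Ent(\tau)+\Tr\tau A\le\log\Tr2^A$ for every state $\tau$ and Hermitian $A$. Apply it to the state $\tau=\sum_u\dyad{u}\otimes\tau_u$ of $ZB$, with $A=\sum_u\dyad{u}\otimes(\log\sigma+r\log Q_u)$. Take $\sigma=(1-\epsilon)\tau_B+\epsilon\,\Id/\dim\mcH_B$ and let $\epsilon\to0$. Since $\sum_u\Tr\tau_u\log Q_u=\langle\psi|\log Q|\psi\rangle$, we obtain from \eqref{eq:partition} that
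\begin{equation*}
\Ent(Z|B)+r\langle\psi|\log Q|\psi\rangle\le rt\log K_s.
\end{equation*}
By \eqref{eq:PQ}, $\lambda\dyad{\psi}\le Q$, which means that $\langle\psi|Q^{-1}|\psi\rangle\le1/\lambda$. Jensen's inequality then gives $\langle\psi|\log Q|\psi\rangle\ge\log\lambda$. This proves the first inequality below. The second is the same statement for Charlie, whose subspaces $W_i^\perp$ are independent and uniform in $\Gr_2(n,m)$:
\begin{align*}
\Ent(Z|B)&\le\tfrac nm\bigl(t\log K_{n/k}-\log\lambda\bigr),\\
\Ent(X|C)&\le\tfrac nk\bigl(t\log K_{n/m}-\log\lambda\bigr).
\end{align*}
Substituting into \eqref{eq:EUR} and multiplying by $km/(n^2t)$ yields
\begin{equation*}
\frac{\log\lambda}t\le-\frac{km}n+\frac kn\log K_{n/k}+\frac mn\log K_{n/m}.
\end{equation*}
At least one of $n/k$ and $n/m$ is at most $2$, so the last two terms add up to at most $10+\log3<12$. Hence $p^{(t)}_{k,n}\le2^{t(12-km/n)}$ for every $t$.
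\end{proof}

We have not optimized the constant, and at $k=n/2$ the method of \cite{SS} gives a better one. For $R\ne\frac12$ that method gives the strictly smaller exponent $R^*/2$.

\section{Winning Rates for a Fixed Number of Games}\label{sec:fixed}
With few copies, the two terms in \eqref{eq:Delta} usually cannot be balanced. One might hope to balance them by sharing a block between the players. The next theorem shows that this does not change the exponent.

\begin{theorem}\label{thm:fixed}
For all $t\ge1$ and all $0<k_i<n_i$,
\begin{equation*}
2^{-\Delta}\le p_{opt}\le2^{-\Delta+2\sqrt{Nt}+t+3}.
\end{equation*}
\end{theorem}

\begin{proof}
Only the upper bound remains. Put $K=2^{2\sqrt{Nt}+t}$. We first show that Bob has a single POVM $\{G_{I,F}\}$, whose outcomes are the pairs of a set $I\subseteq[t]$ and a coset $F$ of $U_I$, such that
\begin{equation}\label{eq:dom}
Q_u\le K\sum_I2^{-m(I)}G_{I,u+U_I}\quad\text{for all }u\in U.
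\end{equation}
In words, up to the factor $K$, Bob may as well guess the blocks of $u$ outside $I$ before he sees $W$, and answer at random on $I$.

The POVMs form a compact convex set, as do the families $\tau_u\ge0$ of total trace $1$. By the minimax theorem, it suffices to show for each such family that
\begin{equation}\label{eq:minimax}
\sum_u\Tr\tau_uQ_u\le K\max_G\sum_{I,F}2^{-m(I)}\Tr\tau(F)G_{I,F}.
\end{equation}
By semidefinite duality for state discrimination \cite{KRS}, the maximum equals the infimum of $\Tr\sigma$ over all $\sigma>0$ such that $2^{-m(I)}\tau(F)\le\sigma$ for every pair $(I,F)$. Fix such a $\sigma$ and let $q=\lceil\sqrt{N/t}\,\rceil$. The family $h_u=\sigma^{-1/2}\tau_u\sigma^{-1/2}$ is $L$-bounded for $L_i=2^{m_i}$, and so also for $L_i=2^{m_i+q}$. Since $m_i+1\le n_i$, Lemma~\ref{lem:hash} and operator concavity give $\E D\le2^{N/q+tq}\le K$. Therefore
\begin{align*}
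\sum_u\Tr\tau_uQ_u&=\E\sum_{x\in\CS(W)}\Tr\tau(x+W)B^W_x\\
&\le\E\Tr\sigma^{1/2}D\sigma^{1/2}\le K\Tr\sigma.
\end{align*}
This proves \eqref{eq:minimax}, and hence \eqref{eq:dom}. The same argument gives a POVM $\{G'_{J,F'}\}$ for Charlie. By \eqref{eq:PQ},
\begin{align*}
\Omega/K&\le\textstyle\sum_{I,F}2^{-m(I)}\Pi_F\otimes G_{I,F}\otimes\Id_C,\\
\Omega/K&\le\textstyle\sum_{J,F'}2^{-k(J)}\hat\Pi_{F'}\otimes\Id_B\otimes G'_{J,F'}.
\end{align*}

Let $\delta=2^{-\Delta}$. The terms with $m(I)\ge\Delta$ add up to at most $\delta$, and so do those with $k(J)\ge\Delta$. Consider one remaining term from each sum, so that $m(I)<\Delta$ and $k(J)<\Delta$. Taking $T=I^c$ and $T=J$ in \eqref{eq:Delta} shows that $k(I^c)\ge\Delta$ and $m(J^c)\ge\Delta$. With $S=I^c\cap J^c$, we get
\begin{align*}
m(I)+k(J)+n(S)&=m(I\cup S)+k(J\cup S)\\
&\ge m(J^c)+k(I^c)\ge2\Delta.
\end{align*}
Both $\Pi_F$ and $\hat\Pi_{F'}$ are tensor products over the blocks. On a block of $S$ they project onto a computational and a Hadamard basis vector, and on any other block at least one of them is the identity. Hence $\|\Pi_F\hat\Pi_{F'}\|=2^{-n(S)/2}$, and
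\begin{equation*}
\bigl\|(2^{-m(I)}\Pi_F)^{1/2}(2^{-k(J)}\hat\Pi_{F'})^{1/2}\bigr\|\le\delta.
\end{equation*}
Lemma~\ref{lem:two} now gives $\|\Omega\|\le8K\delta$.
\end{proof}

\begin{corollary}\label{cor:rates}
For every $t\ge1$ and $R\in(0,1)$, we have $\omega_t(R)=2^{-e_t(R)}$, where
\begin{equation*}
e_t(R)=\frac1t\min_{j\in\{0,\dots,t\}}\max\{jR,\,(t-j)(1-R)\}.
\end{equation*}
Moreover, $R(1-R)\le e_t(R)\le R^*$. The first inequality is tight iff $tR$ is an integer, and the second iff $(t+1)R^*\le1$.
\end{corollary}

\begin{proof}
The formula is Theorem~\ref{thm:fixed} with $N=nt$ and $n\to\infty$. The average of $jR$ and $(t-j)(1-R)$ with weights $1-R$ and $R$ is $tR(1-R)$, and the two numbers agree iff $j=t(1-R)$. For the second inequality, assume by symmetry that $R\le\frac12$. The choice $j=t$ gives $tR$, and some $j<t$ gives less iff $1-R<tR$.
\end{proof}

\section{Unentangled Extended Game Strategies}\label{sec:unent}
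In the extended non-local formulation \cite{JMRW}, the players choose the state $\rho$ in $p_{win}=\Tr\Omega\rho$. The strategy is unentangled if $\rho$ is separable between Alice and the two players. Let $p^u_{opt}$ be the optimal winning probability of such strategies. For one game it was found in \cite[Theorem 2]{SS}, and essentially the same argument shows that it is multiplicative.

\begin{theorem}\label{thm:unent}
$\displaystyle p^u_{opt}=\prod_{i=1}^t\frac{2^{k_i}+2^{m_i}-2}{2^{n_i}-1}$.
\end{theorem}

\begin{proof}
By convexity, we may take $\rho$ to be a product state and the answers $x,z$ to be functions of $W$. The best winning probability is then $\|\E\dyad{W_{x,z}}\|$. This is the norm of the Gram matrix of the chosen coset states, divided by their number. The $(V,W)$ entry has modulus at most $|V\cap W|/|W|$, and equals this number when all answers are zero. The matrix of these numbers is symmetric and nonnegative with constant row sums, so its norm is the row sum. Hence $p^u_{opt}=\prod_i2^{-k_i}\E|V_i\cap W_i|$ for any fixed $V$. Finally, $\E|V_i\cap W_i|=1+(2^{k_i}-1)^2/(2^{n_i}-1)$.
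\end{proof}

The unentangled rate is thus $2^{-R^*}$ for every $t$. By Corollary~\ref{cor:rates}, for fixed $t$ and $R\in(0,1)$, entanglement with Alice increases the winning probability by a factor exponential in $n$ exactly when $(t+1)R^*>1$. For two copies of the balanced game, the factor is at least $2^{n/2}/4$.

\section{Conclusion}
We determined the winning rates of the $(n,k)$ Coset Monogamy Game under parallel repetition with independent subspaces. For fixed $R\in(0,1)$, independent play has the optimal exponent as long as $t\le1/R^*-1$. Beyond that point the players do exponentially better, and the exponent per qubit approaches $R(1-R)$. For a scheme that uses many balanced coset states, this is half of what independent play would suggest.

The strategy of Theorem~\ref{thm:lower} also explains a limitation of earlier methods. A bound on one game whose $t$-th power also bounds $t$ copies, for every $t$, cannot be smaller than $2^{-k(n-k)/n}$. The overlap bound of \cite{SS} is of this kind, and at $R=\frac12$ it meets this limit up to a constant factor.

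We do not know the exact constant in Theorem~\ref{thm:amort}, or how much of the term $2\sqrt{Nt}$ in Theorem~\ref{thm:fixed} is necessary. Our upper bounds also do not cover the variant in which Alice reuses one subspace for all copies.

\end{document}
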